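# A coherence threshold for quantum ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression (RR) on $N$ bounded data points with $M$ features and regularization $\alpha\ge NM/\kappa^2$ can be cross-validated with $O(\kappa)$ quantum queries, while a classical computer needs about $\kappa^2$ data points. The quantum algorithm stays coherent for order $\kappa$ queries. We ask how much of its speedup survives if the computer must be measured completely after every $D$ queries. For search and amplitude estimation the speedup fades gradually, which suggests a cost of $\kappa^2/D$. We show that RR has a threshold instead. For every fixed $\eta>0$, an algorithm with $D\le\kappa^{1-\eta}$ needs $\kappa^{2-\eta}$ queries, even for constant accuracy and with unlimited classical computation between runs. This holds for every number of folds. With two folds it also holds for choosing between two values of $\alpha$. Thus any polynomial shortfall in coherence removes the whole polynomial speedup.

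## 1 Introduction

Quantum algorithms for linear systems [1] and data fitting [2] have made regression a standard test case for quantum machine learning. Yu, Gao and Wen (YGW) [3] treated the complete RR workflow on dense data, including the choice of the hyperparameter $\alpha$ by $K$-fold cross-validation. Their cost is polynomial in a parameter $\kappa$, and singular value transformation [4] has since made the cost of a fit nearly linear in it [5]. Classical sampling algorithms also have polynomial cost [6]. For algorithms that read single entries and sample from the solution, the remaining gap is now known to be quartic [7].

The output of cross-validation is a classical number, assembled from several runs of a quantum circuit. YGW observe that their post-selection can be handled either by repetition or by amplitude amplification. The phase estimation inside each run has no such alternative in their algorithm. It is natural to ask whether this coherent core can also be traded for repetitions.

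Sun and Zheng [8] introduced the appropriate model, in which a classical computer calls quantum subroutines of at most $D$ queries. They showed that searching $n$ items costs $\Theta(n/D+\sqrt n)$. Amplitude estimation has a similar trade-off [9], and further bounds in this model appear in [10], [11]. For RR, a reduction from search gives only $\Omega(\kappa^2/D)$. Large gaps between short and long circuits are known for specially designed oracle problems [8], [12]–[14], but those results do not locate the coherence needed for regression.

In this paper, we determine the exponent of the query complexity on both sides of $D=\kappa$. It is $1$ above this value and $2$ below it. At $D=\kappa^{0.99}$, for example, the lower bound rises from $\kappa^{1.01}$ to $\kappa^{2-o(1)}$, which a classical algorithm matches.

The proof hides each bit of a Forrelation instance [15] in $O(\log n)$ pieces, scattered over an unsorted table. We use Tal's version of Forrelation, with a random orthogonal matrix [16]. Its classical hardness is known [17], [18], but we need a stronger property, which we derive from hypercontractivity. The idea of encoding bits so that short quantum subroutines become effectively classical comes from [8], where the proposed encoding is a parity of more than $D$ bits. Such a long encoding would inflate $\kappa$. Ours has logarithmic length and withstands $D=n^{1/2-\gamma}$. We also use the multiparty discrepancy bound of [19], and a decomposition into nonnegative juntas inspired by [20].

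The result has three limitations. First, it is a worst-case statement. Second, the bounds match when a query returns a whole data point. For YGW's single-entry oracle, the quantum upper bound and the lower bound both remain valid, so the jump persists, but we do not determine the exponent below the threshold. Third, $D$ counts all queries between complete measurements. Schemes that place queries side by side in one circuit, such as [21], reduce a different resource.

## 2 Review of ridge regression and cross-validation

Let $\mathbf X\in[-1,1]^{N\times M}$ have rows $\mathbf x_i^T$, and let $\mathbf y\in[-1,1]^N$. RR minimizes $\|\mathbf X\mathbf w-\mathbf y\|^2+\alpha\|\mathbf w\|^2$. We normalize by
$$\mathbf A=\frac{\mathbf X}{\sqrt{NM}},\qquad \mathbf b=\frac{\mathbf y}{\sqrt N},\qquad \lambda=\frac{\alpha}{NM}\in[\kappa^{-2},1].$$
Up to constants, this is the range of $\alpha$ in [3].

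Divide the points into $K$ equal folds. Let $\hat{\mathbf y}$ contain, on each fold, the predictions of RR trained on the other folds. The cross-validation error of [3] is
$$E(\alpha)=\frac{\|\mathbf y-\hat{\mathbf y}\|^2}{\|\mathbf y\|^2+\|\hat{\mathbf y}\|^2}.$$
Put $\mathbf P=\mathbf A(\mathbf A^T\mathbf A+\lambda \mathbf I)^{-1}\mathbf A^T$, and let $\mathbf P^\circ$ be its block-diagonal part with respect to the folds. The Woodbury formula gives the standard identity
$$\mathbf y-\hat{\mathbf y}=(\mathbf I-\mathbf P^\circ)^{-1}(\mathbf I-\mathbf P)\mathbf y. \tag{1}$$

We call the data *regular* if $\|\mathbf y\|^2\ge N/2$ and $\|\mathbf P^\circ\|\le3/4$ at $\lambda=\kappa^{-2}$. The second inequality then holds for larger $\lambda$ too. The first is YGW's assumption that $\mathbf y$ is balanced. Since $\|\mathbf P^\circ\|\le\kappa^2/K$, the second is automatic when $K\ge4\kappa^2/3$, which is their regime $K=\Omega(\kappa^2)$.

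## 3 Coherence threshold

The data are accessed through the oracle $|i\rangle|0\rangle\mapsto|i\rangle|\mathbf x_i,y_i\rangle$ and its inverse. An algorithm has *coherence* $D$ if it consists of runs, each of which starts from a fixed state, makes at most $D$ queries, and measures all its qubits. The circuit of a run may depend arbitrarily on earlier outcomes. The cost is the worst-case total number of queries.

**Theorem 1 (Coherence threshold).** *Fix $0<\epsilon\le1/20$ and $0<\eta<1$. Let $\kappa$ be sufficiently large and let $K\ge2$ be arbitrary. Consider estimating $E(\alpha)$ on regular data within $\epsilon$, with probability $2/3$.*

*(a) With coherence $O(\kappa)$, a total of $O(\kappa)$ queries suffices.*

*(b) Classically, $O(\kappa^2\log\kappa)$ queries suffice.*

*(c) With coherence at most $\kappa^{1-\eta}$, at least $\kappa^{2-\eta}$ queries are necessary. This holds even if $M=N$, $\mathbf y$ lies in the column space of $\mathbf X$, and all nonzero singular values of $\mathbf A$ are at least $1/(2\kappa)$.*

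*(d) For $K=2$ and coherence at most $\kappa^{1-\eta}$, at least $\kappa^{2-\eta}$ queries are also necessary on regular data to choose $\lambda\in\{\kappa^{-2},1\}$ with error within $1/2$ of the smaller one.*

The upper bounds use standard tools. The new content is (c) and (d).

For the upper bounds, truncate the Neumann series of $(\mathbf I-\mathbf P^\circ)^{-1}$ in (1) after $O(\log(1/\epsilon))$ terms. The denominator of $E(\alpha)$ is at least $N/2$. It therefore suffices to estimate, within a small constant $\epsilon'$, a constant number of moments
$$\mathbf b^T\mathbf C_1\cdots\mathbf C_j\mathbf b,\qquad \mathbf C_t\in\{\mathbf P,\mathbf P^\circ\},\quad j=O(1). \tag{2}$$

### 3.1 Algorithm 1: cross-validation with long runs

(1) Block-encode $\mathbf A$ and $\mathbf b$ using uniform superpositions and rotations controlled on their entries. This takes $O(1)$ entry queries.

(2) Block-encode an approximation of $\mathbf P$ by singular value transformation [4]. The function $x^2/(x^2+\lambda)$ has even polynomial approximations of constant error and degree $O(\kappa)$.

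(3) To obtain $\mathbf P^\circ$, add the fold label of the row index to an ancilla before applying $\mathbf P$, and subtract it afterwards. The block in which the ancilla returns to zero is $\mathbf P^\circ$.

(4) Estimate (2) by Hadamard tests.

There are $O(1)$ runs of $O(\kappa)$ queries each, which proves (a).

### 3.2 Algorithm 2: cross-validation without coherence

(1) Estimate $\boldsymbol\Sigma=\mathbf A^T\mathbf A+\lambda\mathbf I$ from uniformly sampled points. For uniform $i$, the vector $\sqrt N\boldsymbol\Sigma^{-1/2}\mathbf A^T\mathbf e_i$ has norm at most $\kappa$ and second moment matrix at most $\mathbf I$. For such vectors, $O(\kappa^2\log\kappa)$ samples estimate that matrix within any fixed spectral error, in any dimension [22].

(2) Let $\hat{\mathbf P}=\mathbf A\hat{\boldsymbol\Sigma}^{-1}\mathbf A^T$, where $\hat{\boldsymbol\Sigma}$ is the estimate. Then $\hat{\mathbf P}$ and $\hat{\mathbf P}^\circ$ are within a small constant of $\mathbf P$ and $\mathbf P^\circ$. Each of their entries is determined by two data points. Their columns have squared norm at most $\|\hat{\mathbf P}\|\max_i\hat P_{ii}\le4\kappa^2/N$.

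(3) Draw independent copies $\mathbf Z_0,\dots,\mathbf Z_j$ of $\mathbf Z=(N/s)\sum_{t=1}^s\mathbf e_{i_t}\mathbf e_{i_t}^T$, with independent uniform $i_t$. Output $\mathbf b^T\mathbf Z_0\hat{\mathbf C}_1\mathbf Z_1\cdots\hat{\mathbf C}_j\mathbf Z_j\mathbf b$.

For $\mathbf C\in\{\hat{\mathbf P},\hat{\mathbf P}^\circ,\mathbf b^T\}$ and fixed $\mathbf v$,
$$\mathbb E\|\mathbf C(\mathbf Z-\mathbf I)\mathbf v\|^2\le\frac Ns\sum_iv_i^2\|\mathbf C\mathbf e_i\|^2\le\frac{4\kappa^2}s\|\mathbf v\|^2.$$
By telescoping, step (3) adds root-mean-square error $O(\kappa/\sqrt s)$. Taking $s=O(\kappa^2)$ proves (b).

### 3.3 A problem that short runs cannot solve

Fix $0<\gamma<1/4$ and let $n\to\infty$. Implied constants may depend on $\gamma$. Set
$$k=1+\lceil12/\gamma\rceil,\qquad j_0=\lceil10/\gamma\rceil,\qquad c=\lceil2(j_0+9)/\gamma\rceil,$$
$$m=c+\lceil4^{c+1}(j_0+8)\ln n\rceil,\qquad h=\lfloor n^{1-\gamma}\rfloor,\qquad \rho=n^{-\gamma/3}.$$

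**Tokens.** There are $kn$ groups, indexed by $i=(d,j)\in[k]\times[n]$. Each group has $\ell=1+m(c+1)=O(\log n)$ named tokens. A token carries one bit and lies in one of $n$ buckets. Write $u_i$ for the bits and locations of group $i$. Its bits are $s_0$ and an $m\times(c+1)$ array $(s_{pq})$, and they encode the sign
$$z_i=g(u_i)=(-1)^{s_0+\sum_p\prod_qs_{pq}}.$$
The bit $s_0$ makes $g$ exactly balanced.

A *bucket query* takes a bucket number. It adds to an answer register, modulo 2, the indicator vector of the pairs (token name, bit) present in that bucket.

**Forrelation.** Fix an orthogonal $n\times n$ matrix $\mathbf U$ whose submatrices with at most $h$ rows and at most $h$ columns have norm at most $\rho$. A Haar-random matrix works. Indeed, $\Pr[|\mathbf v^T\mathbf U\mathbf v'|>t]\le2e^{-nt^2/2}$ for fixed unit vectors, and a union bound over nets of sparse vectors gives norm $O(\sqrt{h\log n/n})$. Define
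$$\Phi(z)=\tfrac1n\mathbf 1^T\operatorname{diag}(z_k)\,\mathbf U\operatorname{diag}(z_{k-1})\cdots\mathbf U\operatorname{diag}(z_1)\mathbf 1\in[-1,1].$$

**Distributions.** Let $\xi_1,\dots,\xi_{k-1}$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $\xi'_d=\mathbf U\xi_{d-1}$. For $\theta\in[-1,1]$, draw the signs $z_{d,j}$ independently given $\xi$, with means
$$\begin{cases}\frac1{10}\sin\xi_{1,j},&d=1,\\[2pt] \frac1{10}\sin\xi'_{d,j}\,\sin\xi_{d,j},&1<d<k,\\[2pt] \frac\theta{10}\sin\xi'_{k,j},&d=k.\end{cases} \tag{3}$$
Call the law of $z$ $\mu_\theta$. Given $z$, draw each $u_i$ independently and uniformly from $g^{-1}(z_i)$.

**Theorem 2.** *An algorithm with coherence at most $n^{1/2-\gamma}$ and at most $n^{1-3\gamma}$ bucket queries distinguishes $\theta=0$ from $\theta=1$ with advantage $o(1)$.*

The proof rests on two lemmas, proved in Appendices C and D. Write $z^i$ for $z$ with coordinate $i$ flipped. The first lemma splits the algorithm into nonnegative pieces that are almost insensitive to signs outside a small set.

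**Lemma 1.** *For an algorithm as in Theorem 2 with output $o\in\{0,1\}$, there are functions $\omega_{o,H}(z)\ge0$, indexed by sets $H$ of groups, such that:*

*(i) $\sum_H\omega_{o,H}(z)=\Pr[o\mid z]$;*

*(ii) $\sum_o\sum_{H\not\ni i}\big(\sqrt{\omega_{o,H}(z)}-\sqrt{\omega_{o,H}(z^i)}\big)^2\le4n^{-4}$ for all $z$ and $i$;*

*(iii) $\mathbb E\sum_{o,H}|H|\,\omega_{o,H}(z)=O(n^{1-2\gamma}\log n)$ for uniform $z$.*

The second shows that such pieces cannot detect $\theta$. Let $\mathcal S_\theta(z)=\partial_\theta\log\mu_\theta(z)$.

**Lemma 2.** *The distribution $\mu_0$ is uniform, $\mathbb E_{\mu_0}\Phi^2=1/n$, and $\mathbb E_{\mu_1}\Phi\ge(10e)^{-k}$. Under each $\mu_\theta$, for every $|H|\le h$ and every value of $z_H$:*

*(i) $|\mathcal S_\theta|\le n$ and $|\mathbb E[\mathcal S_\theta\mid z_H]|=O(1/n)$;*

*(ii) $\operatorname{Var}(f\mid z_H)\le\sum_{i\notin H}\mathbb E[(f(z)-f(z^i))^2\mid z_H]$ for every real function $f$.*

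*Proof of Theorem 2.* Fix $o$. All sums below are over $|H|\le h$, and expectations are under $\mu_\theta$. Put
$$F(\theta)=\sum_H\mathbb E\,\omega_{o,H},\qquad a_H=\mathbb E[\sqrt{\omega_{o,H}}\mid z_H].$$
Lemmas 2(ii) and 1(ii) give
$$\sum_H\mathbb E\big(\sqrt{\omega_{o,H}}-a_H\big)^2\le kn\cdot4n^{-4}.$$
Also $\sum_H\mathbb Ea_H^2\le F(\theta)\le1$. By Cauchy–Schwarz, $\sum_H\mathbb E|\omega_{o,H}-a_H^2|=O(n^{-3/2})$. Since $a_H$ depends only on $z_H$, Lemma 2(i) yields
$$F'(\theta)=\sum_H\mathbb E[\omega_{o,H}\mathcal S_\theta]=\sum_H\mathbb E[a_H^2\mathcal S_\theta]+O(n^{-1/2})=O(n^{-1/2}).$$
By Lemma 1(iii), the sets with $|H|>h$ have total weight $o(1)$ at $\theta=0$. Hence
$$\Pr_{\theta=1}[o]\ge F(1)\ge F(0)-o(1)\ge\Pr_{\theta=0}[o]-o(1).$$
This holds for both outputs, which proves the theorem. ∎

### 3.4 Encoding the problem as a data set

Take $\gamma=\eta/7$ and $n=\lceil\kappa^2/\log^6\kappa\rceil$. By Lemma 2, $|\Phi|\le n^{-1/4}$ with probability $1-o(1)$ when $\theta=0$. Call such inputs *null*.

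When $\theta=1$, we have $\Phi\ge\frac12(10e)^{-k}$ with probability at least $\frac12(10e)^{-k}$. By pigeonhole, there is a number $\Phi_0=\Omega(1)$ such that $\Phi/\Phi_0\in[1,1.01]$ with probability at least a constant $c_1>0$. Call such inputs *planted*.

The data set is built in four steps.

(1) *Write $\Phi$ as a circuit.* Work in $\mathbb R^n\otimes\mathbb R^{c+2}$, where the second factor is a counter modulo $c+2$. Start from $\boldsymbol\phi=n^{-1/2}\mathbf 1\otimes\mathbf e_0$. To apply $\operatorname{diag}(z_d)$, use at each index $j$ the bits of group $(d,j)$. First multiply by $(-1)^{s_0}$. Then, for each $p$, add the bits $s_{pq}$ to the counter one at a time, flip the sign if the counter is $c+1$, and subtract the bits again.

Together with the steps $\mathbf U\otimes\mathbf I$, this gives $L=O(\log n)$ orthogonal matrices with $\boldsymbol\phi^T\mathbf V_L\cdots\mathbf V_1\boldsymbol\phi=\Phi$.

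(2) *Turn the circuit into constraints*, using a clock as in [1]. For $\mathbf w=(\mathbf w_0,\dots,\mathbf w_L)$, let
$$\mathbf B\mathbf w=\big((\mathbf I-\boldsymbol\phi\boldsymbol\phi^T)\mathbf w_0,\ \mathbf w_1-\mathbf V_1\mathbf w_0,\ \dots,\ \mathbf w_L-\mathbf V_L\mathbf w_{L-1}\big).$$
The kernel of $\mathbf B$ is spanned by the unit vector $\boldsymbol\chi=(L+1)^{-1/2}(\mathbf V_t\cdots\mathbf V_1\boldsymbol\phi)_{t=0}^L$. By telescoping, each $\mathbf w_t$ is within $\sqrt{L+1}\,\|\mathbf B\mathbf w\|$ of $(\boldsymbol\phi^T\mathbf w_0)\mathbf V_t\cdots\mathbf V_1\boldsymbol\phi$. Therefore
$$\|\mathbf B\mathbf w\|\ge\|\mathbf w\|/(L+1)\qquad\text{for }\mathbf w\perp\boldsymbol\chi. \tag{4}$$
Each row of $\mathbf B$ has norm at most $\sqrt2$ and is either fixed or determined by one token. Each token determines $O(1)$ rows.

(3) *Store the rows in buckets.* Reserve $O(\log n)$ slots per bucket for the rows of its tokens, and fill unused slots with zero rows. Token locations are independent and uniform for every $\theta$. With a suitable constant, no bucket overflows with probability $1-o(1)$. On overflow we drop the excess rows and regard the input as neither null nor planted. Adding the fixed rows gives a table of $N_0=O(n\log n)$ points, all with response $0$.

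Fold $l$ consists of this table and $N_0$ copies of an *anchor* $\mathbf a_l$ with response $1$. Put $\Gamma=C\sqrt{\log n}$ for a large constant $C$, and
$$\nu=\frac{2K\Gamma^2}{(K-1)\kappa^2},\qquad \mathbf a_l=\sqrt{\nu(L+1)}\,\big(\beta_l\boldsymbol\phi,\,0,\dots,0,\,\beta_l'\boldsymbol\phi/\Phi_0\big).$$
Then $\|\mathbf a_l\|^2=O(\nu L)$ and
$$\mathbf a_l^T\boldsymbol\chi=\sqrt\nu\,\sigma_l,\qquad \sigma_l=\beta_l+\beta_l'\,\Phi/\Phi_0.$$
For part (c), use $(\beta_l,\beta'_l)=(1,1)$ in every fold. For part (d), use $(1,0)$ in the first fold and $(-1,2)$ in the second.

(4) *Bound the entries.* Over all inputs there are $O(n\log n)$ possible rows $\mathbf v$. A random isometry $\mathbf F$ into $\mathbb R^M$, with $M=2N_0$, satisfies $\|\mathbf F\mathbf v\|_\infty\le\Gamma/\sqrt M$ for all of them with positive probability. Fix such an $\mathbf F$ and use $\mathbf x=\sqrt M\,\mathbf F\mathbf v/\Gamma$. Finally, repeat each column $K$ times. This makes $M=N$ and preserves $\mathbf A\mathbf A^T$, hence all predictions at a given $\lambda$.

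One query to this data set can be simulated by two bucket queries.

### 3.5 The whole lower bound

*Proof of Theorem 1(c) and (d).* Consider a null or planted input and $\lambda=\kappa^{-2}$. When fold $l$ is held out, the training folds share one anchor $\mathbf a$, with coefficient $\sigma$. After undoing step (4), the training objective is proportional to
$$\mathbf w^T\mathbf G\mathbf w+(\mathbf a^T\mathbf w-1)^2,\qquad \mathbf G=\mathbf B^T\mathbf B/N_0+\nu\mathbf I.$$
Its minimizer is $\mathbf w=\mathbf G^{-1}\mathbf a/(1+\mathbf a^T\mathbf G^{-1}\mathbf a)$.

By (4), $\mathbf G^{-1}=\boldsymbol\chi\boldsymbol\chi^T/\nu+\mathbf G'$ with $0\preceq\mathbf G'\preceq N_0(L+1)^2\mathbf I$. Our choice of $n$ gives $\nu N_0L^3=o(1)$. Consequently,
$$\mathbf a_l^T\mathbf G^{-1}\mathbf a_{l'}=\sigma_l\sigma_{l'}+o(1),\qquad \|\mathbf B\mathbf w\|^2/N_0\le\mathbf a^T\mathbf G'\mathbf a=o(1).$$
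Thus, uniformly in $K$,
$$E=\frac{\sum_l(1-\pi_l)^2}{\sum_l(1+\pi_l^2)}+o(1),\qquad \pi_l=\frac{\sigma_l\sigma}{1+\sigma^2}. \tag{5}$$

*Part (c).* A null input has $\sigma=1+o(1)$ and $E=1/5+o(1)$. A planted input has $\sigma\ge2$ and $E\le1/41+o(1)$. An estimate within $1/20$ separates the two.

The folds are identical, so $\|\mathbf P^\circ\|\le1/K$ and the data are regular. A multiple of $\boldsymbol\chi$ fits all responses exactly. To check the singular values, write $\mathbf w=t\boldsymbol\chi+\mathbf w_\perp$ and use
$$(\mathbf a^T\mathbf w)^2\ge\tfrac12\nu\sigma^2t^2-\|\mathbf a\|^2\|\mathbf w_\perp\|^2.$$
With (4), this gives $\mathbf B^T\mathbf B/N_0+\mathbf a\mathbf a^T\succeq\frac12\nu\sigma^2\mathbf I$. The nonzero eigenvalues of $\mathbf A^T\mathbf A$ are those of this matrix divided by $2\Gamma^2$. They are therefore at least $1/(4\kappa^2)$.

*Part (d).* Equation (5) gives $E=9/5+o(1)$ on null inputs and $E\le1/4$ on planted inputs. At $\lambda=1$ the penalty is $\nu\kappa^2$. Then $\|\mathbf a_l\|^2/(\nu\kappa^2)=o(1)$, so $E=1+o(1)$ in both cases. A valid choice of $\lambda$ therefore separates the two.

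For regularity, $\mathbf a_l^T\mathbf G^{-1}\mathbf a_l\le2$ implies $\mathbf B^T\mathbf B/N_0+\mathbf a_l\mathbf a_l^T\preceq3\mathbf G$. So the Gram matrix of either fold is at most three times the regularized Gram matrix of the other, and $\|\mathbf P^\circ\|\le3/4$.

*Conclusion.* Suppose either task is solved with coherence $\kappa^{1-\eta}$ and fewer than $\kappa^{2-\eta}$ queries. A constant number of repetitions separates null from planted inputs with error at most $c_1/4$. This distinguishes $\theta=0$ from $\theta=1$ with advantage at least $c_1/2-o(1)$. Its coherence is $2\kappa^{1-\eta}\le n^{1/2-\gamma}$, and it makes $O(\kappa^{2-\eta})\le n^{1-3\gamma}$ bucket queries. This contradicts Theorem 2. ∎

Part (c) also covers leave-one-out cross-validation. Build the data with $K\ge\kappa^3$. Then $\|\mathbf P^\circ\|\le1/\kappa$ both for these folds and for singleton folds, so by (1) the two errors differ by $O(1/\kappa)$.

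## 4 Conclusions

We have shown that the coherent core of quantum cross-validation cannot be traded for repetitions. With coherence $\kappa^d$, the number of data-point queries is $\kappa^{2+o(1)}$ for every $d<1$ and $\kappa^{1+o(1)}$ for every $d>1$. The lower bound in the second case also follows from Theorem 1(c), since an algorithm's coherence never exceeds its cost.

Two questions remain. One is the width of the transition, which we have only bounded by $\kappa^{o(1)}$. The other is the exponent below the threshold for single-entry queries.

## Appendix A. Short runs depend on few tokens

For a vector-valued function $f$ of independent variables, write
$$f^{=S}=\prod_{a\in S}(I-\mathbb E_a)\prod_{a\notin S}\mathbb E_a\,f,$$
where $\mathbb E_a$ averages over variable $a$. These Efron–Stein components are orthogonal in $L^2$ and sum to $f$. The component $f^{=S}$ depends only on the variables in $S$. Let $f^{>c}=\sum_{|S|>c}f^{=S}$ and $f^{\le c}=f-f^{>c}$.

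In Appendices A and B, all groups but one are fixed. The variables are the $\ell$ tokens of the remaining group $u$, each uniform on $[n]\times\{0,1\}$. Put $D=\lfloor n^{1/2-\gamma}\rfloor$ and $\delta=n^{-j_0-8}$.

**Lemma 3.** *If $\psi(u)$ is the output of a unitary circuit with at most $4j_0D$ bucket queries, then $\|\psi^{>c}\|_2\le\delta$.*

*Proof.* We use an exponential weight, as in the multiplicative adversary method [23]. Let $\Lambda=n^{\gamma/2}$, $\Lambda_a=\mathbb E_a+\Lambda(I-\mathbb E_a)$ and $\mathcal L=\bigotimes_a\Lambda_a$. The operator $\mathcal L$ multiplies $f^{=S}$ by $\Lambda^{|S|}$. It fixes the initial state and commutes with input-independent gates.

Fix a bucket $x$ and a Hadamard basis state of the answer register. A query then acts as $\pm\bigotimes_aO_a$. Here $O_a$ multiplies by a sign that depends only on token $a$ and equals $1$ unless that token lies in $x$. Hence $\|(I-\mathbb E_a)O_a\mathbb E_a\|\le2/\sqrt n$.

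Conjugation by $\Lambda_a$ only rescales the two off-diagonal blocks of $O_a$, by $\Lambda$ and $\Lambda^{-1}$. So $\|\Lambda_aO_a\Lambda_a^{-1}\|\le1+2\Lambda/\sqrt n$, and
$$\|\mathcal L\psi\|_2\le(1+2\Lambda/\sqrt n)^{4j_0D\ell}\le2.$$
It follows that $\|\psi^{>c}\|_2\le2\Lambda^{-(c+1)}\le\delta$. ∎

## Appendix B. Correlation with the encoded sign

**Lemma 4.** *For every function $Y(u)\ge0$ and every set $S$ of at most $c$ tokens,*
$$\big\|\mathbb E[g\,e^{-Y}\mid u_S]\big\|_2\le\|Y^{>c}\|_2+\delta.$$

*Proof.* We use the following bound of Babai, Nisan and Szegedy [19]. Let $(s_{pq})$ be a uniform $m'\times(c+1)$ array of bits, and let $f_q$ be complex functions with $|f_q|\le1$ such that $f_q$ does not depend on column $q$. Then
$$\Big|\mathbb E\,(-1)^{\sum_p\prod_qs_{pq}}\prod_qf_q\Big|\le(1-2^{-c})^{m'/2^{c+1}}\le e^{-m'/4^{c+1}}. \tag{6}$$
Indeed, $c+1$ applications of Cauchy–Schwarz bound the $2^{c+1}$-th power of the left side by $\mathbb E(-1)^{\sum_p\prod_q(s_{pq}+s'_{pq})}=(1-2^{-c})^{m'}$, where $s'$ is an independent copy.

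Replacing $e^{-Y}$ by $e^{-|Y^{\le c}|}$ costs at most $\|Y^{>c}\|_2$. Since
$$e^{-|y|}=\int e^{\mathrm i ty}\frac{dt}{\pi(1+t^2)},$$
it remains to bound the conditional correlation of $g$ with $e^{\mathrm itY^{\le c}}$ for each real $t$.

Condition further on all locations, on $s_0$, and on all array rows that meet $S$. At least $m-c$ rows remain uniform. Each component of $Y^{\le c}$ involves at most $c$ tokens, so it misses a column. Thus $e^{\mathrm itY^{\le c}}$ has the form $\prod_qf_q$, and (6) bounds the correlation by $\delta$. ∎

## Appendix C. Proof of Lemma 1

Let $T=\lfloor n^{1-3\gamma}\rfloor$. For each $r$, merge the runs that start when the query count lies in $[(r-1)D,rD)$, deferring their measurements. We may then assume that there are exactly $R=\lceil T/D\rceil$ runs, each with at most $2D$ queries.

Write $\tau=(\tau_1,\dots,\tau_R)$ for the outcomes. Let $\psi_r(u)$ be the state measured in run $r$. It also depends on $\tau_1,\dots,\tau_{r-1}$, which we omit from the notation.

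**1. A purification.** Let $J=n^\gamma$, so that $JR\le n$. Let $\mathbf t=(t_1,\dots,t_R)$ be independent Poisson variables of mean $J$. Define the unit vector
$$\Psi(u)=\bigoplus_{\mathbf t,\tau}\sqrt{\Pr[\mathbf t]}\ \bigotimes_{r=1}^R\Big(\langle\tau_r|\psi_r\rangle\ \overline{\psi_r}\otimes(\psi_r\otimes\overline{\psi_r})^{\otimes t_r}\Big).$$
Measuring $\tau$ reproduces the algorithm. The extra copies exist only in the analysis. The first conjugate copy cancels global phases that could accumulate over many runs. The others keep a record of each run.

Let $\Pi_o$ project onto the transcripts with output $o$. Given $z$, the groups are independent. Take the Efron–Stein decomposition over groups under this conditional law, and set
$$\omega_{o,H}(z)=\|\Pi_o\Psi_z^{=H}\|_2^2.$$
Parseval's identity gives (i).

**2. Proof of (iii).** For uniform $z$, the input $u$ is uniform. Let $u'$ be an independent copy, and let $u^{(i)}$ be $u$ with group $i$ replaced by $u_i'$. Conditioning on $z_i$ can only reduce the expected variance, so
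$$\mathbb E\sum_{o,H}|H|\,\omega_{o,H}\le\sum_i\mathbb E\big[1-\operatorname{Re}\langle\Psi(u)|\Psi(u^{(i)})\rangle\big]. \tag{7}$$
For fixed $\mathbf t$, the normalized component of $\Psi$ is the output of a circuit with $4D\sum_r(1+t_r)$ queries. Conjugate states are available because the oracle is real. The mean number of queries is $O(JT)$.

We now follow Shi's influence argument [24]. Let $Q_i$ project the query register onto the buckets that contain a token of $u_i$ or $u_i'$. If $\psi$ is the state before a query, that query changes $\langle\psi(u)|\psi(u^{(i)})\rangle$ by at most
$$\|Q_i\psi(u)\|^2+\|Q_i\psi(u^{(i)})\|^2.$$
The two terms have equal expectations. Moreover, $\|\sum_iQ_i\|$ is at most the maximum bucket load of $u$ plus that of $u'$, whose expectation is $O(\log n)$. Hence (7) is $O(JT\log n)=O(n^{1-2\gamma}\log n)$.

**3. Reduction of (ii) to one group.** Fix all groups except $i$ arbitrarily. From now on, $u$ and $u'$ denote values of group $i$. We will show that for every $u'$,
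$$\big|\mathbb E_u\,g(u)\langle\Psi(u')|\Psi(u)\rangle\big|\le n^{-4}. \tag{8}$$
Multiplying by $g(u')$ and averaging gives $\|\mathbb E_u\,g\Psi\|\le n^{-2}$. Since $g$ is balanced, the vector
$$\Delta=\mathbb E[\Psi\mid g=1]-\mathbb E[\Psi\mid g=-1]$$
has norm at most $2n^{-2}$, whatever the other groups are. For $i\notin H$ we have $\Psi_z^{=H}-\Psi_{z^i}^{=H}=\pm\Delta^{=H}$. The reverse triangle inequality and Parseval's identity then give (ii).

**4. Only a constant number of runs matter at once.** Fix $u'$ and put
$$\psi'_r=\psi_r(u'),\qquad v_r(u)=\big(I-|\psi_r(u)\rangle\langle\psi_r(u)|\big)\psi'_r,\qquad e_r(u)=\|v_r\|^2=\langle\psi_r'|v_r\rangle.$$
The Poisson copies of run $r$ contribute a factor $e^{-Je_r}$ to the overlap. Therefore $\langle\Psi(u')|\Psi(u)\rangle=G(1)$, where
$$G(\zeta)=\sum_\tau\prod_r\langle\psi_r'|\tau_r\rangle\,\langle\tau_r|\psi_r'-\zeta v_r\rangle\,e^{-Je_r}.$$
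For complex $\zeta$ with $|\zeta|\le\sqrt J$, we have $|1-\zeta|^2\le2J$, and so
$$\|\psi_r'-\zeta v_r\|^2=1-e_r+|1-\zeta|^2e_r\le e^{2Je_r}.$$
Apply Cauchy–Schwarz in $\tau$, and sum over $\tau_R,\tau_{R-1},\dots,\tau_1$ in that order. This gives $|G(\zeta)|\le1$ on the disc.

By Cauchy's estimate, the coefficient $G_j$ of $\zeta^j$ satisfies $|G_j|\le J^{-j/2}$. The terms with $j>j_0$ thus contribute at most $2n^{-5}$ to $G(1)$.

**5. The remaining terms.** We have
$$G_j=(-1)^j\sum_{\mathcal R\subseteq[R],\,|\mathcal R|=j}\ \sum_\tau\overline{\Xi'_\tau}\;e^{-Y_\tau(u)}\;\Xi_{\mathcal R,\tau}(u),$$
where
$$\Xi'_\tau=\prod_r\langle\tau_r|\psi'_r\rangle,\qquad Y_\tau=J\sum_re_r,\qquad \Xi_{\mathcal R,\tau}=\prod_{r\in\mathcal R}\langle\tau_r|v_r\rangle\prod_{r\notin\mathcal R}\langle\tau_r|\psi'_r\rangle.$$

The vector $v_r$ is the average of $\psi'_r$ and its image under the reflection $I-2|\psi_r\rangle\langle\psi_r|$. This reflection costs at most $4D$ queries, also when controlled on earlier outcomes. Preparing $\psi_r'$ costs no queries, because $u'$ and the other groups are fixed.

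So for $|\mathcal R|\le j_0$, the vector $\Xi_{\mathcal R}=(\Xi_{\mathcal R,\tau})_\tau$ is an average of outputs of circuits with at most $4j_0D$ queries. Lemma 3 gives $\|\Xi_{\mathcal R}^{>c}\|_2\le\delta$, and clearly $\|\Xi_{\mathcal R}\|_2\le1$. For each fixed $\tau$ it likewise gives $\|e_r^{>c}\|_2\le\delta$, and hence $\|Y_\tau^{>c}\|_2\le n\delta$.

Now multiply by $g$ and average over $u$. Since $\Xi'$ is a unit vector, the part $\Xi_{\mathcal R}^{>c}$ contributes at most $\delta$. By Cauchy–Schwarz and Lemma 4, each component $\Xi_{\mathcal R}^{=S}$ with $|S|\le c$ contributes at most
$$\Big(\sum_\tau|\Xi'_\tau|^2\,\big\|\mathbb E[g\,e^{-Y_\tau}\mid u_S]\big\|_2^2\Big)^{1/2}\|\Xi_{\mathcal R}^{=S}\|_2\le2n\delta.$$
There are at most $n^{j_0}$ sets $\mathcal R$ and $(\ell+1)^c$ sets $S$. The left side of (8) is therefore at most
$$2n^{-5}+3(\ell+1)^cn^{-7}\le n^{-4}.\qquad∎$$

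## Appendix D. Proof of Lemma 2

**1. Moments.** At $\theta=0$, the layer $z_k$ is uniform and independent of everything else. The vector $\xi_{k-1}$ then enters only through the independent centered factors $\sin\xi_{k-1,j}$. So $z_{k-1}$ is uniform and independent of the earlier layers. Continuing downwards shows that $\mu_0$ is uniform. Averaging over $z_k$ gives $\mathbb E_{\mu_0}\Phi^2=1/n$.

Standard Gaussians $x,x'$ with correlation $t$ satisfy $\mathbb E\sin x\sin x'=e^{-1}\sinh t$. Hence
$$\mathbb E_{\mu_1}\Phi=\frac{10^{-k}e^{-(k-1)}}n\sum_{j_1,\dots,j_k}\ \prod_{d=1}^{k-1}U_{j_{d+1}j_d}\sinh U_{j_{d+1}j_d}\ge(10e)^{-k}.$$
Here we used $t\sinh t\ge t^2$ and the fact that $(U_{jj'}^2)$ is doubly stochastic.

**2. Proof of (i).** Given $\xi$, the logarithmic derivative of the probability of $z$ has absolute value at most $n/9$. Its posterior mean is $\mathcal S_\theta$, so $|\mathcal S_\theta|\le n$.

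We use Gaussian hypercontractivity [25] and its reverse form [26]. Let $x,x'$ be jointly Gaussian standard vectors whose cross-covariance has norm at most $\rho$. Let $f>0$, $\mathcal Tf=\mathbb E[f(x)\mid x']$ and $q-1=(p-1)/\rho^2$. Then
$$\|\mathcal Tf\|_q\le\|f\|_p\quad(p>1),\qquad\qquad \|\mathcal Tf\|_q\ge\|f\|_p\quad(p<1). \tag{9}$$
This form follows from the usual one because $\mathcal T$ is a conditional expectation followed by the Ornstein–Uhlenbeck operator with parameter $\rho$.

Let $H_d$ be the part of $H$ in layer $d$. Let $x_d$ and $x'_d$ be the restrictions of $\xi_d$ and $\xi'_d$ to $H_d$. By (3),
$$r(\theta):=2^{|H|}\mu_\theta(z_H)=\mathbb E\Big[f_1(x_1)\prod_{d=2}^{k-1}W_d(x'_d,x_d)\,f_k(x'_k)\Big].$$
Each factor is the product, over $j\in H_d$, of $1$ plus $z_{d,j}$ times its mean in (3).

The functions $f_1,f_k$ have mean $1$ and take values in $[2^{-h},2^h]$. Each kernel $W_d$ is positive and has Gaussian integral $1$ in either argument. By Jensen's inequality, it cannot increase $\|\cdot\|_p$ for $p>1$ or decrease it for $p<1$. The pairs $(x_d,x'_{d+1})$ are independent for different $d$. Their cross-covariances are submatrices of $\mathbf U$, so they have norm at most $\rho$.

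Put $s=\rho^{k-1}\le n^{-4}$. Applying (9) $k-1$ times takes the exponent $1\pm s$ to $1\pm1/s$, which is its Hölder conjugate. Hölder's inequality and its reverse give
$$2^{-4hs}\le\|f_1\|_{1-s}\|f_k\|_{1-s}\le r(\theta)\le\|f_1\|_{1+s}\|f_k\|_{1+s}\le2^{2hs}.$$
Thus $r-1$ is a polynomial of degree at most $h$ that is $O(hs)$ on $[-1,1]$. Markov's inequality for polynomials gives $|r'|=O(h^3s)=O(1/n)$. Finally, $\mathbb E[\mathcal S_\theta\mid z_H]=r'/r$.

**3. Proof of (ii).** Condition on $z_H$ throughout. Up to a constant, the log-density of $\xi$ is $-\|\xi\|^2/2$ plus terms of the form $\log(1+a\sin x\sin x')$ or $\log(1+a\sin x)$, with $|a|\le1/10$. Each term has Hessian norm at most $1/9+1/81<1/4$. The terms use disjoint coordinates of $(\xi,\xi')$, and the map $\xi\mapsto(\xi,\xi')$ has norm $\sqrt2$.

The conditional law of $\xi$ is therefore $\frac12$-strongly log-concave. By the Brascamp–Lieb inequality [27], every smooth function $\bar f$ satisfies $\operatorname{Var}\bar f\le2\,\mathbb E\|\nabla\bar f\|^2$.

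Let $\mathcal E=\frac14\sum_{i\notin H}\mathbb E(f(z)-f(z^i))^2$ and $\bar f=\mathbb E[f\mid\xi]$. Given $\xi$, the signs outside $H$ are independent, so the Efron–Stein inequality gives $\mathbb E\operatorname{Var}(f\mid\xi)\le\mathcal E$.

The derivative of $\bar f$ with respect to the mean of $z_i$ is the conditional expectation of $\frac12(f|_{z_i=1}-f|_{z_i=-1})$. The Jacobian of the means (3) has norm at most $\sqrt2/10$. Hence $\operatorname{Var}\bar f\le\mathcal E/25$. Adding the two contributions gives $\operatorname{Var}f\le\frac{26}{25}\mathcal E\le4\mathcal E$, as required. ∎

## References

[1] A. Harrow, A. Hassidim and S. Lloyd, "Quantum algorithm for linear systems of equations," *Phys. Rev. Lett.* 103, 2009.

[2] N. Wiebe, D. Braun and S. Lloyd, "Quantum algorithm for data fitting," *Phys. Rev. Lett.* 109, 2012.

[3] C.-H. Yu, F. Gao and Q.-Y. Wen, "An improved quantum algorithm for ridge regression," arXiv:1707.09524.

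[4] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, "Quantum singular value transformation and beyond," STOC 2019.

[5] S. Chakraborty, A. Morolia and A. Peduri, "Quantum regularized least squares," arXiv:2206.13143.

[6] A. Gilyén, Z. Song and E. Tang, "An improved quantum-inspired algorithm for linear regression," *Quantum* 6, 2022.

[7] S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul, "The quartic gap between quantum and dequantized algorithms for linear algebra is tight," arXiv:2610.42069.

[8] X. Sun and Y. Zheng, "Hybrid decision trees: longer quantum time is strictly more powerful," arXiv:1911.13091.

[9] T. Giurgica-Tiron, I. Kerenidis, F. Labib, A. Prakash and W. Zeng, "Low depth algorithms for quantum amplitude estimation," *Quantum* 6, 2022.

[10] Y. Hamoudi, Q. Liu and M. Sinha, "The NISQ complexity of collision finding," arXiv:2211.12954.

[11] A. Ambainis, A. Gilyén and M. Kokainis, "Tight bounds for hybrid quantum-classical query algorithms," arXiv:2610.06803.

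[12] N.-H. Chia, K.-M. Chung and C.-Y. Lai, "On the need for large quantum depth," STOC 2020.

[13] M. Coudron and S. Menda, "Computations with greater quantum depth are strictly more powerful (relative to an oracle)," arXiv:1909.10503.

[14] A. S. Arora, A. Coladangelo, M. Coudron, A. Gheorghiu, U. Singh and H. Waldner, "Quantum depth in the random oracle model," arXiv:2210.06454.

[15] S. Aaronson and A. Ambainis, "Forrelation: a problem that optimally separates quantum from classical computing," STOC 2015.

[16] A. Tal, "Towards optimal separations between quantum and randomized query complexities," FOCS 2020.

[17] N. Bansal and M. Sinha, "k-Forrelation optimally separates quantum and classical query complexity," STOC 2021.

[18] A. Sherstov, A. Storozhenko and P. Wu, "An optimal separation of randomized and quantum query complexity," STOC 2021.

[19] L. Babai, N. Nisan and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.* 45, 1992.

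[20] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.* 45, 2016.

[21] J. Martyn, Z. Rossi, K. Cheng, Y. Liu and I. Chuang, "Parallel quantum signal processing via polynomial factorization," arXiv:2409.19043.

[22] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electron. Commun. Probab.* 15, 2010.

[23] R. Špalek, "The multiplicative quantum adversary," CCC 2008.

[24] Y. Shi, "Lower bounds of quantum black-box complexity and degree of approximating polynomials by influence of Boolean variables," *Inf. Process. Lett.* 75, 2000.

[25] E. Nelson, "The free Markoff field," *J. Funct. Anal.* 12, 1973.

[26] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.* 180, 1982.

[27] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.* 22, 1976.
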